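# THE CONVERGENCE SETS OF A PARAMETRIC CONTINUATION METHOD

Claude

*Autonomous unpublished manuscript*

### Abstract

We determine the possible sets of parameters $\alpha\in[0,1]$ for which the continuation method joining the Chebyshev method ($\alpha=0$) to the Super-Halley method ($\alpha=1$) converges from a given starting point. For twice continuously differentiable operators in real Banach spaces, the sets of convergence to a regular solution are exactly the relatively open sets. The sets of convergence to an arbitrary solution are exactly the $F_{\sigma\delta}$ sets.

For quadratic operators, every $\alpha$ gives convergence when the Kantorovich parameter satisfies $a_0\le 1/2$. For each $\varepsilon>0$ we construct two quadratic systems in $\mathbf R^N$ which realize, respectively, all open sets and all $F_{\sigma\delta}$ sets with $a_0<1/2+\varepsilon$ in the maximum norm. The dimensions depend on $\varepsilon$, but only the real starting point depends on the set. The first system has a unique real solution. It realizes, in the same way, every open subset of an infinite dimensional compact family of third order methods.

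*Mathematics Subject Classification.* 65H10, 65J15, 37N30, 54H05.

*Key words and phrases.* Continuation method, third order methods, semilocal convergence, recurrence relations, convergence sets, universality.

## 1. Introduction

Let $F:X\to Y$ be a twice continuously Fréchet differentiable operator between real Banach spaces, and consider the equation

$$F(x)=0. \tag{1}$$

A solution $x^*$ is *regular* if $F'(x^*)$ is invertible. The operator is *quadratic* if $F''$ is constant. Put

$$s=s(x)=-F'(x)^{-1}F(x),\qquad L=L_F(x)=-F'(x)^{-1}F''(x)(s,\cdot).$$

The Chebyshev and Super-Halley methods iterate the maps

$$J_0(x)=x+\left[I+\tfrac12L\right]s,\qquad J_1(x)=x+\left[I+\tfrac12L(I-L)^{-1}\right]s.$$

The continuation method between them is

$$x_{\alpha,n+1}=(1-\alpha)J_0(x_{\alpha,n})+\alpha J_1(x_{\alpha,n}),\qquad x_{\alpha,0}=x_0,\quad \alpha\in[0,1]. \tag{2}$$

For every $\alpha$, we regard a step of (2) as defined when $F'(x)$ and $I-L$ are invertible.

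Candela and Marquina [3] analyzed $J_0$ by recurrence relations, and Gutiérrez and Hernández [10] did so for $J_1$. Gupta and Prashanth [8] treated a continuation method with Hölder continuous $F''$. Prashanth and Gupta [15] studied (2) under the condition $\|F''(x)-F''(y)\|\le\omega(\|x-y\|)$, used earlier by Ezquerro and Hernández [5]. These results start from positive bounds

$$\|F'(x_0)^{-1}\|\le\beta,\qquad \|s(x_0)\|\le\eta,\qquad \|F''\|\le M,$$

and require $a_0=M\beta\eta$ and $b_0=\beta\eta\,\omega(\eta)$ to be small. The theorem of [15] is stated for $a_0\le0.380778$.

Such criteria leave open what the continuation itself achieves. Does convergence at both ends force convergence in between? Do the successful parameters form an interval, or at least finitely many intervals when $F$ is a polynomial? Is one parameter always at least as reliable as another?

*Example.* Let $F(x)=(x_1+x_3^2,\ x_2+x_1^2,\ x_3+x_2^2)$. One step of (2) sends $(c,0,0)$ to $(0,0,(2\alpha-1)c^4)$. By cyclic symmetry, the iterates converge exactly when $|2\alpha-1|\,|c|^3<1$. From $(1,0,0)$, both classical methods therefore fail and every intermediate method succeeds.

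We answer these questions by classifying the sets of successful parameters. Our main theorem also covers the larger class of third order methods

$$T_\varphi(x)=x+\left[I+\tfrac12L+\tfrac12L^2\varphi(L)\right]s,\qquad \varphi(z)=\sum_{k\ge0}c_kz^k, \tag{3}$$

of the type considered by Gander [6] and by Hernández and Romero [11]. Method (2) corresponds to $\varphi_\alpha(z)=\alpha/(1-z)$. The Chebyshev–Halley family [9] corresponds to $\lambda/(1-\lambda z)$.

For an integer $R\ge1$, let $\mathcal M_R$ be the set of real series with $|c_k|\le R^{k+1}$, with the topology of coefficientwise convergence. It is compact and metrizable. Every real series with positive radius of convergence lies in some $\mathcal M_R$. In this class, a step is defined when $F'(x)$ is invertible and the spectral radius of $L$ is less than $1/R$. All our constructions satisfy both conventions.

The results are as follows.

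* The methods that converge to a regular solution always form an open set. For quadratic $F$ with $a_0\le1/2$, method (2) converges for all $\alpha$ (Theorem 1). These facts follow from standard arguments.
* Given $\varepsilon>0$ and $R$, there is one quadratic system, with a unique real solution, for which **every open subset of $\mathcal M_R$** is the exact set of methods converging from some real starting point with $a_0<1/2+\varepsilon$ (Theorem 2).
* A second quadratic system, which has a line of solutions, realizes **every $F_{\sigma\delta}$ subset of $[0,1]$** for method (2), under the same bound on $a_0$ (Theorem 3 and its corollary). No other sets can occur.

Here an $F_{\sigma\delta}$ set is a countable intersection of countable unions of closed sets. The bound on $a_0$ refers to the maximum norm, and the dimensions are large and depend on $\varepsilon$. Since $F''$ is constant, the examples satisfy the continuity condition of [15] for every $\omega$.

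The closest earlier work on dependence on the parameter concerns one complex variable. Cordero, Torregrosa and Vindel [4] explored the parameter plane of the Chebyshev–Halley family. McMullen [14] proved that small Mandelbrot sets are dense in the bifurcation locus of any holomorphic family of rational maps. These works exhibit complicated parameter sets, but we know of no earlier classification of the sets that can occur.

A fixed equation that reproduces arbitrary behavior is in the spirit of the universal differential equations of Rubel [16] and of Bournez and Pouly [1]. Suitably designed analytic and polynomial maps are also known to encode computations [7, 17]. We borrow the device of updating registers through alternating gates, which goes back to Branicky [2], and the classical binary coding of the logistic map. Approximation by products and complements is an idea of von Neumann; see [12]. The main new ingredient is a quadratic system on which the iteration evaluates its own defining function $\varphi$ at prescribed points and feeds the results into later steps.

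Section 2 constructs a polynomial recurrence and shows that (3) reproduces it exactly. Section 3 proves the theorems. Section 4 gives examples, and Section 5 contains the conclusions.

## 2. Recurrence relations

Write $\hat x=x+s(x)$ for the Newton point. For quadratic $F$ we have $F(\hat x)=\frac12F''(s,s)$ and

$$F'(\hat x)=F'(x)(I-L),\qquad J_0(x)=\hat x-F'(x)^{-1}F(\hat x),\qquad J_1(x)=\hat x-F'(\hat x)^{-1}F(\hat x). \tag{4}$$

Put $e=T_\varphi(x)-\hat x=\frac12L(I+L\varphi(L))s$. Taylor's formula and the identity $F'(x)L=-F''(s,\cdot)$ give

$$F(T_\varphi(x))=\tfrac12F''(s,\psi(L)s)+\tfrac12F''(e,e),\qquad \psi(z)=z\,[1-(1-z)\varphi(z)]. \tag{5}$$

All the methods commute with invertible linear changes of unknowns and equations.

### 2.1. A programmable recurrence

Fix $R$. For $\varphi\in\mathcal M_R$ define

$$\tilde\varphi(t)=\frac12+\frac1{4R}\,\varphi\!\left(\frac t{2R}\right),\qquad 0\le t\le1 .$$

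This function maps $[0,1]$ into itself, has Lipschitz constant at most $1/2$, and determines $\varphi$. It is jointly continuous in $(\varphi,t)$.

The recurrence has an *amplitude* $\rho$ and *registers* $Z_1,\dots,Z_{14}$. An *assignment* is a symbol $Z_a\leftarrow\Phi$, where $\Phi$ does not contain $Z_a$ and is one of

$$\tfrac12,\quad \rho,\quad Z_b,\quad 1-Z_b,\quad Z_bZ_c,\quad (Z_b-Z_c)^2,\quad \tilde\varphi(\rho Z_1).$$

The *instructions* are these finitely many assignments and one further symbol $*$. Each instruction $j$ has a *gate* variable $g_j$. For an assignment $j$, let $\Phi_j$ be its right side. Put $\gamma_j=g_j\prod_{i\ne j}(1-g_i)$ and define the next state by

$$\begin{aligned}
g_j^+&=4g_j(1-g_j),\\
Z_a^+&=Z_a+\sum_{j\text{ assigns to }Z_a}\gamma_j(\Phi_j-Z_a),\\
\rho^+&=\sigma(\rho)(1-\gamma_*Z_2),
\end{aligned} \tag{6}$$

where

$$\sigma(\rho)=\sum_{i=\kappa}^{2\kappa-1}\binom{2\kappa-1}{i}\rho^i(1-\rho)^{2\kappa-1-i}$$

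and $\kappa\ge5$ is fixed below. We write $\rho(n)$, $Z_a(n)$, $g_j(n)$ for the state at time $n$.

On the unit cube we have $\gamma_j\ge0$ and $\sum_j\gamma_j\le1$, so (6) preserves the cube. Moreover $\sigma(1-\rho)=1-\sigma(\rho)$, and $\sigma(\rho)\le\rho\,[4\rho(1-\rho)]^{\kappa-1}$ for $\rho\le1/2$. Hence

$$\rho^+\le\tfrac12\rho\quad\text{if }\rho\le\tfrac14,\qquad\quad 1-\rho^+\le\tfrac12(1-\rho)+\gamma_*Z_2\quad\text{if }\rho\ge\tfrac34. \tag{7}$$

Encode the state by the vector $v=\rho\,(1,Z_1,\dots,Z_{14},g)$ in a coordinate space $V$. Its coordinates are denoted by $v[0]=\rho$, $v[1]=\rho Z_1$, and so on. By (6),

$$v^+=\sigma(\rho)\left[A_0+\varphi(\rho Z_1/2R)\,B_0\right],$$

where $A_0,B_0$ are polynomial maps of $(\rho,Z,g)$ that do not depend on $\kappa$ or $\varphi$. Fix $\kappa$ to exceed their degrees by at least five. As $\rho^\kappa$ divides $\sigma$, we obtain

$$v^+=P_\varphi(v):=v[0]^5\left[A(v)+\varphi\!\left(\frac{v[1]}{2R}\right)B(v)\right], \tag{8}$$

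where $A,B:V\to V$ are polynomial maps with rational coefficients, independent of $\varphi$.

**LEMMA 1.** *Let instructions $j_1,j_2,\dots$, tolerances $\epsilon_i>0$ and integers $m_i\ge1$ be given. There are initial gates $g_j(0)\in[0,1]$ and times $0=n_0<n_1<\cdots$, with $n_i-n_{i-1}\ge m_i$, such that*

$$\sum_{n=n_{i-1}}^{n_i-1}\ \sum_{j\ne j_i}\gamma_j(n)\le\epsilon_i,\qquad \gamma_{j_i}(n_i-1)\ge1-\epsilon_i\qquad(i\ge1). \tag{9}$$

*Proof.* Choose the times so that also $2\pi\,2^{n_i-n_{i+1}}\le\epsilon_i$. Put $\theta_j=\sum_{i:\,j_i=j}2^{-n_i}$. The sequences $g_j(n)=\sin^2(2^n\pi\theta_j)$ satisfy (6).

Let $n_{i-1}\le n<n_i$. Modulo one, $2^n\theta_j$ equals $\delta_j$ for $j\ne j_i$ and $2^{n-n_i}+\delta_j$ for $j=j_i$, where $\delta_j\ge0$ and $\sum_j\delta_j\le2^{n+1-n_{i+1}}$. Since $\sin^2$ is $1$-Lipschitz,

$$\sum_{j\ne j_i}g_j(n)\le\pi\,2^{n+1-n_{i+1}}.$$

Summation over $n$ gives the first inequality. At $n=n_i-1$,

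$$1-\gamma_{j_i}\le(1-g_{j_i})+\sum_{j\ne j_i}g_j\le\pi\,2^{n_i-n_{i+1}},$$

which gives the second. $\square$

We call $(j_i)$ the *program*. The steps from time $n_{i-1}$ to time $n_i$ form its $i$-th *block*.

Define *expressions* inductively. The expressions of depth $0$ are $1/2$ and $\rho$. If $E_1,E_2,\dots$ have depth $h$, then

$$E_1\cdots E_k\ \ (k\ge1),\qquad 1-E_1,\qquad (E_1-E_2)^2,\qquad \tilde\varphi(\rho E_1)$$

have depth $h+1$. Products with one factor allow us to raise the depth at will. All values lie in $[0,1]$. The numbers $(1-2^{-p})^k$, with $p,k\ge1$, have depth $3$ and are dense in $[0,1]$. We call them *admissible constants*.

**LEMMA 2.** *For each expression $E$ of depth $10$ there is a finite list of assignments, none of them to $Z_2$, with the following property. If the list occurs consecutively in the program with tolerances at most $\epsilon$, then at its end*

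$$|Z_{14}-E|\le C_E\,\epsilon .$$

*Here each occurrence of $\rho$ in $E$ takes the value of the amplitude at some time during the list, and the factors of a product are read from left to right. The constant $C_E$ depends only on $E$.*

*Proof.* Suppose first that assignments are executed exactly. We show by induction that an expression of depth $h$ can be placed in $Z_{4+h}$ by writing only to $Z_1,Z_3,\dots,Z_{4+h}$. For $h=0$ one assignment suffices. For $h\ge1$, compute the subexpressions successively in $Z_{3+h}$.

* For $1-E_1$, use $Z_{4+h}\leftarrow1-Z_{3+h}$.
* For $\tilde\varphi(\rho E_1)$, use $Z_1\leftarrow Z_{3+h}$ and then $Z_{4+h}\leftarrow\tilde\varphi(\rho Z_1)$.
* For a product or a squared difference, copy the first subexpression to $Z_{4+h}$. Combine each later one with $Z_{4+h}$ in $Z_3$, and copy the result back to $Z_{4+h}$.

Now consider an actual block with instruction $Z_a\leftarrow\Phi$. By (9), every other register stays within $\epsilon$ of its value at the start of the block. At the end, $Z_a$ is within $\epsilon$ of the value of $\Phi$ at time $n_i-1$.

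The function $\Phi$ does not contain $Z_a$, and it is $4$-Lipschitz in the registers for the maximum norm, uniformly in $\rho$ and $\varphi$. Compare with the exact execution that uses $\rho(n_i-1)$ in this assignment. An error $d$ before the block becomes at most $4d+5\epsilon$ after it. The list is finite, so the lemma follows. $\square$

### 2.2. Realization by quadratic equations

Let $P_\varphi$ be any map of the form (8). For an integer $D\ge2$ put $W=\bigoplus_{j=2}^DV^{\otimes j}$ and

$$\iota(v)=(v^{\otimes2},\dots,v^{\otimes D}),\qquad Q(v)=(v\otimes v,0,\dots,0),$$

$$S(v)w=(0,\,v\otimes w_2,\dots,v\otimes w_{D-1}).$$

Then $(I-S(v))\iota(v)=Q(v)$. A *pulse of value $v$* is a triple $(\tau,\xi,u)\in\mathbf R\times V\times V$ with $u=\tau\xi=v$.

A *cell* has unknowns $(y,w,r)\in V\times W\times W$ and an *input* $(\tau,\xi,u)$, which is a linear function of other unknowns. Its equations are

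$$\begin{aligned}
y+\tau\xi&=0,\\
w-S(u+y)w+Q(u+y)+Q(u)&=0,\\
r-y[0]\,w-\frac{y[1]}{2R}\,r&=0.
\end{aligned} \tag{10}$$

Each left side is an unknown plus a homogeneous quadratic term.

The *output* of the cell is $\Lambda(w,r)$. Here $\Lambda$ is a rational linear map such that, for all $v\in V$ and $c\in\mathbf R$,

$$\Lambda\big(\iota(v),\,c\,v[0]\,\iota(v)\big)=\Big(v[0]^2,\ v[0]^3\big(A(v)+cB(v)\big),\ v[0]^5\big(A(v)+cB(v)\big)\Big). \tag{11}$$

Such a map exists for large $D$, since $\iota(v)$ lists all monomials of degrees $2,\dots,D$. We say that the cell *computes* $P_\varphi$.

A *circuit* consists of a source $C_0$ and cells $C_1,\dots,C_{k+4}$, where $k\ge0$. The unknown of the source is a triple $(\tau,\xi,u)$. Its equations are $(\tau,\xi,u)=0$, and its output is this triple. The input of $C_i$ is the output of $C_{i-1}$, except that the input of $C_{k+1}$ is the sum of the outputs of $C_k$ and $C_{k+4}$. Thus the last four cells form a *ring*, and each cell has one successor.

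A point $x$ *carries $v$ to a cell $C$* if some predecessor $C^-$ of $C$ has the following properties. Its output is a pulse of value $v$, its unknown $y$ vanishes if it is a cell, and all unknowns outside $C^-$ vanish.

**LEMMA 3.** *Let $F$ be the system of a circuit, and let $x$ carry $v$ to a cell $C$ computing $P_\varphi$. Assume $|v[1]|\le1$ and put $\ell=v[1]/2R$. Then:*

(i) *$F'(x)$ and $F'(\hat x)$ are lower triangular in a common order of the unknowns. The first has unit diagonal, and the eigenvalues of $L$ lie in $\{0,\ell\}$.*

(ii) *At $\hat x$, the cell $C$ has $y=v$ and all other unknowns vanish.*

(iii) *For $\varphi\in\mathcal M_R$, at $T_\varphi(x)$ the cell $C$ has $(y,w,r)=(0,\iota(v),\varphi(\ell)v[0]\iota(v))$ and all other unknowns vanish. Hence $T_\varphi(x)$ carries $P_\varphi(v)$ to the successor of $C$.*

*Proof.* Define three vectors $h_1,h_2,h_3$. On $C^-$ put $h_1=-x$ and $h_2=h_3=0$. On $C$ put

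$$h_1=(v,0,0),\qquad h_2=(-v,\iota(v),0),\qquad h_3=(0,0,v[0]\iota(v)).$$

All other components are zero. We claim that

$$\begin{aligned}
&\text{(a) }\ F(x)+F'(x)h_1=0, &&\text{(b) }\ F'(x)h_2+\tfrac12F''(h_1,h_1)=0,\\
&\text{(c) }\ F'(x)h_3+F''(h_1,h_2)=0, &&\text{(d) }\ \ell F'(x)h_3+F''(h_1,h_3)=0.
\end{aligned} \tag{12}$$

This is clear for the source. If $C^-$ is a cell, its input and its unknown $y$ vanish on $x,h_1,h_2,h_3$. Its equations are therefore linear on the span of these vectors, and (12) holds for them.

For a cell other than $C^-$ and $C$, the unknowns vanish on all four vectors and the input vanishes on $x$ and $h_1$. Every term of (12) is then zero.

The input of $C$ changes by $-(\tau,\xi,v)$ along $h_1$, and it does not change along $h_2$ or $h_3$. In particular, neither $u+y$ nor $w$ changes along $h_1$. The left sides of (12) are as follows.

| Equation for | (a) | (b) | (c) | (d) |
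|---|---|---|---|---|
| $y$ | $v+(v-2v)$ | $-v+v$ | $0$ | $0$ |
| $w$ | $2Q(v)-2Q(v)$ | $(Q(v)-2Q(v))+Q(v)$ | $0$ | $0$ |
| $r$ | $0$ | $0$ | $v[0]\iota(v)-v[0]\iota(v)$ | $\ell v[0]\iota(v)-\ell v[0]\iota(v)$ |

This proves (12).

Choose a ring cell different from $C^-$ and $C$. Its input and unknowns vanish at $x$ and at $x+h_1$, so its rows of $F'$ at both points are rows of the identity. Order the unknowns by taking $C_0,\dots,C_k$ and then going around the ring from this cell. Within a cell use the order $y,w_2,\dots,w_D,r$.

Both $F'(x)$ and $F'(x+h_1)$ are then lower triangular. Their diagonal entries are $1$, except that at $x+h_1$ the entries for $r$ in $C$ are $1-\ell$. By (a), $s=h_1$. Together with (4), this proves (i) and (ii).

Relations (b)–(d) say that $h_2=\frac12Ls$, $h_3=Lh_2$ and $Lh_3=\ell h_3$. Therefore

$$T_\varphi(x)=x+h_1+h_2+\varphi(\ell)h_3,$$

and (iii) follows from (11). $\square$

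## 3. Convergence analysis

We begin with the restrictions that every convergence set must satisfy. Part (ii) below is the usual majorant argument, included for completeness.

**THEOREM 1.** *Let $F:X\to Y$ be twice continuously differentiable and let $x_0\in X$.*

(i) *The set of $\varphi\in\mathcal M_R$ for which the iterates converge to a regular solution is open. The same holds for $\alpha\in[0,1]$ and method (2). The set of $\alpha$ for which (2) converges to some solution is an $F_{\sigma\delta}$ set.*

(ii) *If $F$ is quadratic and $a_0\le1/2$, then every method in $\mathcal M_1$ with $1\ge c_0\ge c_1\ge\cdots\ge0$ converges to a solution. In particular, (2) does so for all $\alpha\in[0,1]$.*

*Proof.* (i) Near a regular solution $x^*$, both $s$ and $L$ are $O(\|x-x^*\|)$. Thus $T_\varphi(x)-x^*=O(\|x-x^*\|^2)$ uniformly in $\varphi$, and one open ball about $x^*$ is attracted to $x^*$ by all the methods. The $n$-th iterate is defined and continuous on an open set of parameters. Entering this ball is therefore an open condition.

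All iterates of (2) are defined on a $G_\delta$ set. Within it, convergence to a solution means that for every $k$ there is an $n$ such that

$$\|x_{\alpha,i}-x_{\alpha,j}\|+\|F(x_{\alpha,i})\|\le1/k\qquad\text{for all }i,j\ge n.$$

This describes an $F_{\sigma\delta}$ set.

(ii) Replace $F$ by $F'(x_0)^{-1}F$. Let $f(t)=\eta-t+\frac12M\beta t^2$, let $t^*$ be its least zero, and let $t_n$ be the iterates of the same method for $f$ from $t_0=0$.

On $[0,t^*)$ we have $0<L_f\le1/2$, because $f'^2-2ff''=1-2a_0\ge0$. By (4) and $0\le c_k\le1$, the point $t_{n+1}$ lies between the results of one and of two Newton steps from $t_n$. Hence $t_n<t^*$ and $t_n\uparrow t^*$.

Suppose that $\|x_n-x_0\|\le t_n$ and $\|F(x_n)\|\le f(t_n)$, as is true for $n=0$. The Banach lemma gives $\|F'(x_n)^{-1}\|\le-1/f'(t_n)$. The norms of $s$, $L$ and $e$ are then bounded by their scalar counterparts, so $\|x_{n+1}-x_n\|\le t_{n+1}-t_n$. The series

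$$\psi(z)=(1-c_0)z+\sum_{k\ge1}(c_{k-1}-c_k)z^{k+1}$$

has nonnegative coefficients. Applying (5) to $F$ and to $f$ gives $\|F(x_{n+1})\|\le f(t_{n+1})$. By induction, $\{x_n\}$ is a Cauchy sequence and $F(x_n)\to0$. $\square$

The next lemma makes the recurrence recognize an arbitrary open set of methods.

**LEMMA 4.** *For every open $U\subseteq\mathcal M_R$ there are initial gates such that the orbit of (6) with $\rho(0)=1$ and $Z(0)=0$ satisfies*

$$\rho(n)\to0\quad\text{if }\varphi\in U,\qquad\quad \rho(n)\ge\tfrac34\ \text{ for all }n\quad\text{if }\varphi\notin U.$$

*Proof.* If $U$ is empty, take all gates zero. Otherwise fix $\phi\in U$. We construct a finite part of the program, called a *stage*, that deals with a neighborhood of $\phi$.

Each $\varphi$ in the compact set $U^c$ satisfies $\tilde\varphi(t)\ne\tilde\phi(t)$ at some admissible constant $t$. Hence there are admissible constants $t_1,\dots,t_k$, with $k\ge1$, such that

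$$\prod_{i=1}^k\left[1-\big(\tilde\varphi(t_i)-\tilde\phi(t_i)\big)^2\right]<1\qquad(\varphi\in U^c).$$

By repeating the factors, we may assume that the product is less than $1/32$ on $U^c$. Choose admissible constants $d_i$ sufficiently close to $\tilde\phi(t_i)$, and form the expression of depth $7$

$$H=\prod_{i=1}^k\left[1-\big(\tilde\varphi(\rho t_i)-d_i\big)^2\right].$$

By continuity there are $\delta\in(0,1/8)$ and an open neighborhood $\mathcal N$ of $\phi$ with the following property. Whenever all occurrences of $\rho$ have values in $[1-\delta,1]$,

$$H<\tfrac1{32}\ \text{ on }U^c,\qquad H>\tfrac{31}{32}\ \text{ on }\mathcal N. \tag{13}$$

Choose $m$ with $(1-\delta)^m<1/32$, and then $\delta'\in(0,\delta)$ with $m\delta'<1/32$. Let

$$E=1-\underbrace{\rho\cdots\rho}_{m}\,(1-H),$$

an expression of depth $10$. The factors $\rho$ deal with the case in which earlier stages have disturbed the amplitude too much for (13) to apply.

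The stage consists of the following, in this order:

1. a waiting instruction $Z_3\leftarrow1/2$, whose block has length at least $\log_2(2/\delta')$;
2. the list of Lemma 2 for $E$;
3. the assignment $Z_2\leftarrow Z_{14}$;
4. the instruction $*$.

Take all its tolerances at most $\delta'/4$, and so small that $|Z_2-E|\le1/32$ throughout the last block. Before that block we have $\gamma_*\le\delta'/4$. By (7), each of the inequalities $\rho\ge3/4$, $\rho\ge1-\delta$ and $\rho\ge1-\delta'$, once true, therefore persists until the last block begins.

Let $\varphi\notin U$, and suppose that $\rho\ge3/4$ at the start of the stage. By (7), $\rho\ge1-\delta'$ after the waiting block. Hence $E\le m\delta'+H<2/32$, and $Z_2<1/8$ during the last block. Another application of (7) shows that $\rho\ge3/4$ throughout the stage, including its end.

Now let $\varphi\in\mathcal N$, with any amplitude and registers in $[0,1]$ at the start. If all $m$ factors $\rho$ are read with values below $1-\delta$, then $E>31/32$. Otherwise $\rho\ge1-\delta$ while $H$ is evaluated, and (13) again gives $E>31/32$. At the last step of the stage, (9) gives

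$$\rho^+\le1-\tfrac{31}{32}\cdot\tfrac{30}{32}<\tfrac14.$$

From then on $\rho\to0$ by (7).

A sequence of the neighborhoods $\mathcal N$ covers $U$. Concatenate their stages and apply Lemma 1. $\square$

**THEOREM 2.** *Let $\varepsilon>0$ and let $R\ge1$ be an integer. There are $N$ and a quadratic map $F:\mathbf R^N\to\mathbf R^N$ with rational coefficients that has exactly one real zero $x^*$, which is regular, and has the following property. For every open $U\subseteq\mathcal M_R$ there is $x_0\in\mathbf R^N$ such that:*

(i) *$a_0<1/2+\varepsilon$ in the maximum norm, with constants $M,\beta,\eta$ independent of $U$;*

(ii) *for every $\varphi\in\mathcal M_R$, the iterates $x_{n+1}=T_\varphi(x_n)$ are defined and bounded, and $\det F'(x_n)=1$ for all $n$;*

(iii) *the iterates converge to $x^*$ if $\varphi\in U$, and have no limit if $\varphi\notin U$.*

*Proof.* Lemma 4 needs a pulse of amplitude one, whereas for (i) we shall start near the origin. We therefore let a small pulse travel along a line of cells while an amplifier becomes ready.

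*Step 1: a triangular subsystem.* Fix a rational $a\in(1/2,1/2+\varepsilon)$ and consider

$$p_1-a=0,\qquad p_j-a-\tfrac12p_{j-1}^2=0\quad(2\le j\le K). \tag{14}$$

Its unique solution $p^*$ satisfies $p_j^*-p_{j-1}^*\ge a-1/2$. Choose $K$ with $p_K^*\ge4$.

For (14), the derivative is triangular with unit diagonal and $L$ is nilpotent. If $p_i=p_i^*$ for all $i<j$, then $s_i=0$ for $i<j$ and $s_j=p_j^*-p_j$. The first $j$ rows of $L$ then vanish. Hence every method (3) reaches $p^*$ in at most $K$ steps.

*Step 2: the circuit and the amplifier.* Take a circuit in which $C_1,\dots,C_{K+1}$ compute $v\mapsto v[0]^5v$, and the four ring cells compute the map (8) obtained from (6). For the first $K+1$ cells, we can choose $\Lambda$ to select coordinates of $w$.

Write the output of $C_{K+1}$ as $(\tau,q_0)$ with $q_0\in V^2$. Introduce unknowns $q_1,\dots,q_m\in V^2$ with equations

$$q_l-\frac{2p_K}{p_K^*}\,q_{l-1}=0\qquad(1\le l\le m). \tag{15}$$

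Feed $(\tau,q_m)$ into the ring in place of $(\tau,q_0)$. The length $m$ is chosen in Step 4.

*Step 3: uniqueness of the solution.* By (10), the unknowns of a cell vanish if its input vanishes, and they tend to zero if its input tends to zero. At any solution, therefore, $p=p^*$, and the source, the first $K+1$ cells and the $q_l$ all vanish.

The remaining ring equations have derivative $I$ at zero, so zero is an isolated solution of them. Let $o_1$ and $o_3$ be the outputs of the first and third ring cells. If either is sufficiently small at a solution, then all ring unknowns are small, and hence zero. So there is $c>0$, depending only on the ring, such that every nonzero ring solution has $|o_1|,|o_3|\ge c$ in the Euclidean norm.

Take a rational $\Gamma>1/(4c^4)$. Add a matrix unknown $\Theta$ and scalar unknowns $\mu,\nu$, with equations

$$\Theta-o_1\otimes o_3=0,\qquad \mu-\mu^2-\Gamma\sum_{i,j}\Theta_{ij}^2=0,\qquad \nu-\mu\nu-\mu^2=0. \tag{16}$$

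Since $\mu-\mu^2\le1/4$, nonzero ring solutions are excluded. Thus $\Theta=0$ and $\mu\in\{0,1\}$. The last equation excludes $\mu=1$ and then gives $\nu=0$.

The whole system $F$ therefore has the single real zero $x^*=(p^*,0)$. The matrix $F'(x^*)$ is triangular with unit diagonal.

*Step 4: the starting point.* Multiply all unknowns other than $p$, and their equations, by a large integer $\lambda$. This leaves (14) and (15) unchanged, and their second derivatives have norm at most $1$. It divides the quadratic terms of (10) and (16) by $\lambda$. We can thus fix $\lambda$, independently of $m$, so that

$$\|F''\|\le1,\qquad F'(0)=I,\qquad \|F(0)\|=a.$$

For $\|x_0\|\le d<1$ we may take

$$M=1,\qquad \beta=\frac1{1-d},\qquad \eta=\frac{a+d+d^2/2}{1-d}.$$

Choose $\delta=2^{-k}$ so small that $d=\lambda\delta$ gives $a_0<1/2+\varepsilon$. Then put $m=2k\,6^{K+1}$. This completes the definition of $F$, without reference to $U$.

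From now on we describe points in the unscaled coordinates. Given $U$, let $v(0)=(1,0,\dots,0,g(0))$ be the initial state from Lemma 4. At $x_0$, let the source hold the pulse $(\delta,\delta v(0),\delta^2v(0))$, and let all other unknowns vanish. The scaled norm of $x_0$ is at most $\lambda\delta$, which proves (i).

*Step 5: the iteration.* We check by induction that (14)–(16) do not disturb the calculation in Lemma 3. At step $j\le K+1$, the cell receiving the pulse is $C_j$.

In every step, one of $o_1,o_3$ vanishes on all of $x,h_1,h_2,h_3$, because at most two consecutive ring cells are involved. Thus (12) holds for (16) with zero components, and $\Theta,\mu,\nu$ remain zero.

In the first $K$ steps, $x,h_1,h_2,h_3$ and all the $p$-directions lie in the subspace $q_0=\dots=q_m=0$. On this subspace, $F$ is the direct sum of (14) and a map independent of $p$. So $p$ follows its own iteration, and the circuit follows Lemma 3.

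In all later steps $p=p^*$. Give $h_1,h_2,h_3$ zero $p$-components, and define their $q$-components by $q_l=2^lq_0$. For $p=p^*$, equations (15) are the linear relations $q_l=2q_{l-1}$, which $x$ satisfies by induction. Hence (12) holds again. The only effect of (15) is to multiply the value of the pulse entering the ring by $2^m$.

The triangularity in Lemma 3 is also preserved. Place $p$ first, the $q_l$ just before the ring, and $\Theta,\mu,\nu$ last. All added diagonal entries are $1$, both at $x_n$ and at $\hat x_n$. Therefore $\det F'(x_n)=1$, and the spectral radius of $L$ is at most $1/2R$.

Each of the first $K+1$ cells sends $\rho\,v(0)$ to $\rho^6v(0)$. The pulse thus enters the ring with value

$$2^m(\delta^2)^{6^{K+1}}v(0)=v(0).$$

Afterwards its successive values are the states $v(n)$ of (8). They lie in the unit cube, so Lemma 3(iii) shows that the iterates are bounded. This proves (ii).

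If $\varphi\in U$, then $v(n)\to0$, and so $x_n\to x^*$. If $\varphi\notin U$, then $\rho(n)\ge3/4$ for all $n$. In that case the output of the first ring cell eventually vanishes at three out of every four iterates and has norm at least $3/4$ at the fourth. The iterates therefore have no limit. $\square$

### 3.1. On convergence to singular solutions

In this subsection $R=1$ and $\varphi=\varphi_\alpha$. We use the fact that the registers continue to operate while the amplitude tends to zero.

**LEMMA 5.** *Let $f_k:[0,1]\to[0,1]$ be continuous for $k\ge1$. There are initial gates such that, for all $\alpha\in[0,1]$, every orbit of (6) with $0<\rho(0)\le1/4$ and $Z(0)=0$ has these properties:*

(i) *$\rho(n)>0$ for all $n$, and $\rho(n+1)/\rho(n)\to0$;*

(ii) *$Z_2(n)$ converges if and only if $f_k(\alpha)$ converges, and the limits then agree.*

*Proof.* The program will not contain $*$, and all tolerances will be less than one. Then $0<\rho(n+1)\le\sigma(\rho(n))$ and $\rho(n)\le2^{-n}$, which gives (i).

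Put $t=\tilde\varphi_\alpha(0)=1/2+\alpha/4$. Regard $f_k$ as a function of $t$, extended continuously to $[0,1]$ with values in $[0,1]$. It is a uniform limit of functions $e^{-b}$ with $b$ continuous and nonnegative. By Bernstein's theorem we may take

$$b(t)=\sum_{i=0}^m d_i\,t^i(1-t)^{m-i},\qquad d_i\ge0 .$$

In turn, $e^{-b}$ is the uniform limit, as $p\to\infty$, of

$$\prod_{i=0}^m\left[1-2^{-p}\,t^i(1-t)^{m-i}\right]^{\lfloor2^pd_i\rfloor+1}.$$

Replace $t$ by $\tilde\varphi(\rho\cdot\frac12)$. We obtain an expression $E_k$ of depth $5$ that is within $1/k$ of $f_k(\alpha)$, uniformly in $\alpha$, when all occurrences of $\rho$ are sufficiently small.

Stage $k$ consists of a waiting block that makes $\rho$ this small, the list of Lemma 2 for $E_k$, and $Z_2\leftarrow Z_{14}$. Choose its tolerances with sum at most $1/k$, and so small that $|Z_{14}-f_k(\alpha)|\le2/k$ throughout its last block.

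By (9), $|Z_2-f_k(\alpha)|\le3/k$ at the end of the stage. During the stage, apart from errors totaling at most $1/k$, the register $Z_2$ changes only by convex combination with $Z_{14}$ in the last block. For $k\ge2$ it therefore stays within $O(1/k)$ of the segment joining $f_{k-1}(\alpha)$ to $f_k(\alpha)$. This proves (ii). $\square$

**THEOREM 3.** *Let $\varepsilon>0$. There are $N$ and a quadratic map $F:\mathbf R^N\to\mathbf R^N$ with rational coefficients, vanishing on a line $\{(x^*,\zeta):\zeta\in\mathbf R\}$, with the following property. For every sequence of continuous functions $f_k:[0,1]\to[0,1]$ there is $x_0\in\mathbf R^N$, with $a_0<1/2+\varepsilon$ in the maximum norm, such that for every $\alpha\in[0,1]$:*

(i) *the sequence (2) is defined and bounded;*

(ii) *it converges if and only if $f_k(\alpha)$ converges, and its limit is then $(x^*,\lim_kf_k(\alpha))$.*

*Proof.* Take the subsystem (14), with $a$ and $K$ as before. Independently, take a circuit consisting of the source and a ring of four cells computing the map (8) obtained from (6).

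Let $u_i$ be the last component of the input of the $i$-th ring cell, and let $y_i$ be its first unknown. Define the linear function

$$\Pi=\sum_{i=1}^4\left(u_i+\tfrac12y_i\right)\in V.$$

Add one unknown $\zeta$, with the equation

$$\left(1-\frac{p_K}{p_K^*}+\Pi[0]\right)\zeta-\Pi[2]=0. \tag{17}$$

The resulting map vanishes at $(x^*,\zeta)$ for all $\zeta$, where $x^*=(p^*,0)$.

Start with the pulse $(\delta,\delta\bar v,\delta^2\bar v)$ in the source and all other unknowns zero. Here $0<\delta\le1/2$ and $\bar v=(1,0,\dots,0,g(0))$, with the gates of Lemma 5.

To estimate $a_0$, scale the circuit by $\lambda$ as before. The norm of $\Pi$ becomes $O(1/\lambda)$, and the second derivative of (17) has norm at most $1/2+O(1/\lambda)$. For large $\lambda$ we have

$$\|F''\|\le1,\qquad \|F(0)\|=a,\qquad \|F'(0)-I\|=O(1/\lambda).$$

Taking first $\lambda$ large and then $\delta$ small gives $a_0<1/2+\varepsilon$. We now return to unscaled coordinates.

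The unknown $\zeta$ occurs only in (17), so the other unknowns follow their own iterations. By Lemma 3, $\Pi=v(n)$ at the $n$-th iterate and $\Pi=v(n)/2$ at its Newton point.

We next show that $p\le p^*$ at all these points. Suppose that $p\ge0$ and that the residual of (14) is nonpositive, componentwise, as holds at $p=0$. The inverse derivative of (14) is then nonnegative, and its second derivative is nonpositive. Hence $s$, $L$ and $e$ are nonnegative.

By (5), with $\psi(z)=(1-\alpha)z$, the residual at the next iterate is nonpositive. So is the residual at the Newton point. At any nonnegative point with nonpositive residual, induction on $j$ gives $p_j\le p_j^*$.

The coefficient of $\zeta$ in (17) is therefore positive at every iterate and every Newton point. By (4), all steps are defined.

Now let $n\ge K$, so that $p=p^*$. Write $\zeta$ for the current last coordinate and put

$$Z=Z_2(n),\qquad d=\zeta-Z,\qquad \chi=\rho(n+1)/\rho(n).$$

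The pair $(\Pi[0],\Pi[2])$ equals $\rho(n)(1,Z)$ at $x=x_{\alpha,n}$, and half of this at $\hat x$. At $J_0(x)$ and $J_1(x)$ it equals $\rho(n+1)(1,Z')$ and $\rho(n+1)(1,Z'')$, respectively, with $Z',Z''\in[0,1]$.

Linearizing (17) gives $\hat\zeta=Z+d/2$. By (4), the last coordinates of $J_0(x)$ and $J_1(x)$ are

$$Z+\tfrac34d-\chi(\zeta-Z')\qquad\text{and}\qquad Z+\tfrac12d-2\chi(\hat\zeta-Z'').$$

Since $\chi\to0$, it follows that

$$\zeta_{n+1}=\frac{3-\alpha}4\,\zeta_n+\frac{1+\alpha}4\,Z_2(n)+o(1)\,(1+|\zeta_n|). \tag{18}$$

As $(3-\alpha)/4\le3/4$, the sequence $\zeta_n$ is bounded, and so the last term tends to zero. Relation (18) then shows that $\zeta_n$ converges exactly when $Z_2(n)$ does, with the same limit. All other coordinates converge to $x^*$ because $v(n)\to0$. Lemma 5 completes the proof. $\square$

**COROLLARY.** *A set $\Sigma\subseteq[0,1]$ is the set of $\alpha$ for which (2) converges to a regular solution, for some twice continuously differentiable $F$ and some $x_0$, if and only if it is relatively open. It is such a set for convergence to an arbitrary solution if and only if it is an $F_{\sigma\delta}$ set. In each case, for a given $\varepsilon>0$, one finite dimensional quadratic system realizes all these sets with $a_0<1/2+\varepsilon$ in the maximum norm.*

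*Proof.* Necessity is Theorem 1(i). If $\Sigma$ is relatively open, apply Theorem 2 to the complement in $\mathcal M_1$ of the compact set $\{\varphi_\alpha:\alpha\in[0,1]\setminus\Sigma\}$.

For the second case we use the theorem of Hahn and Sierpiński (see [13, Section 23]): every $F_{\sigma\delta}$ subset of $[0,1]$ is the set on which some sequence of continuous real functions $u_k$ has a finite limit.

Insert linear interpolants between consecutive terms, so that $\|u_{k+1}-u_k\|_\infty\to0$. This does not change the convergence set. If $u_k(\alpha)$ has no finite limit, it then either tends to $\pm\infty$ in vanishing steps or accumulates on a whole interval. In both cases $\sin^2u_k(\alpha)$ diverges. Apply Theorem 3 with $f_k=\sin^2u_k$. $\square$

## 4. Examples

In each example $\varepsilon>0$ is arbitrary, the system is quadratic, and $a_0<1/2+\varepsilon$ in the maximum norm.

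*Example 1.* Take $\Sigma=[0,0.001)\cup(0.999,1]$ in the Corollary. The Chebyshev and Super-Halley methods both converge to the unique solution, while (2) diverges for all $\alpha\in[0.001,0.999]$.

Now let $\Sigma$ be an open set of measure less than $0.001$ containing every rational in $[0,1]$. For the same system and another starting point, every rational parameter succeeds. A uniformly random parameter fails with probability greater than $0.999$.

*Example 2.* Fix $\phi\in\mathcal M_R$ and take $U=\mathcal M_R\setminus\{\phi\}$ in Theorem 2. Then $T_\phi$ is the only method in $\mathcal M_R$ that fails.

More generally, take finitely many distinct methods (3) whose series have positive radius of convergence. They lie in one $\mathcal M_R$, and deleting any of them leaves an open set. Thus every pattern of success and failure among them occurs. In particular, all eight patterns occur for the Chebyshev, Halley and Super-Halley methods.

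*Example 3.* The rationals and the irrationals in $[0,1]$ are both $F_{\sigma\delta}$ sets. For the system of Theorem 3, one starting point therefore gives convergence exactly for rational $\alpha$, and another exactly for irrational $\alpha$.

Consider also the function equal to $1/q$ at each reduced fraction $p/q$ and to zero at the irrationals. It is upper semicontinuous, and so is a pointwise limit of continuous functions with values in $[0,1]$. From a third starting point, (2) thus converges for every $\alpha$, but the solution it finds is discontinuous in $\alpha$ at every rational.

## 5. Conclusions

The convergence sets of the continuation method (2) are exactly the relatively open subsets of $[0,1]$ when the limit must be a regular solution. They are exactly the $F_{\sigma\delta}$ sets when any solution is allowed.

For quadratic operators, the change occurs precisely at $a_0=1/2$. Up to that value, the convergence set is the whole interval. Under any larger bound, all the possible sets occur in the maximum norm and in sufficiently high dimension, even though $b_0=0$.

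Theorem 2 extends the regular case to the families $\mathcal M_R$. Apart from openness, the convergence of some methods in such a family implies nothing about the others. This remains true for a fixed equation with a unique real solution, bounded iterates, and Jacobian determinant one at every iterate.

The starting points used here are specially chosen real vectors, and the arithmetic is exact. We make no claim about typical starting points, the least possible dimension, or the threshold in the Euclidean norm.

## References

[1] O. Bournez and A. Pouly, A universal ordinary differential equation, *Log. Methods Comput. Sci.* **16** (2020), no. 1.

[2] M. S. Branicky, Universal computation and other capabilities of hybrid and continuous dynamical systems, *Theoret. Comput. Sci.* **138** (1995), 67–100.

[3] V. Candela and A. Marquina, Recurrence relations for rational cubic methods II: The Chebyshev method, *Computing* **45** (1990), 355–367.

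[4] A. Cordero, J. R. Torregrosa and P. Vindel, Dynamics of a family of Chebyshev–Halley type methods, *Appl. Math. Comput.* **219** (2013), 8568–8583.

[5] J. A. Ezquerro and M. A. Hernández, On the R-order of the Halley method, *J. Math. Anal. Appl.* **303** (2005), 591–601.

[6] W. Gander, On Halley's iteration method, *Amer. Math. Monthly* **92** (1985), 131–134.

[7] D. S. Graça and N. Zhong, An analytic system with a computable hyperbolic sink whose basin of attraction is non-computable, arXiv:1409.1163.

[8] D. K. Gupta and M. Prashanth, Semilocal convergence of a continuation method with Hölder continuous second derivative in Banach spaces, *J. Comput. Appl. Math.* **236** (2012), 3174–3185.

[9] J. M. Gutiérrez and M. A. Hernández, A family of Chebyshev–Halley type methods in Banach spaces, *Bull. Austral. Math. Soc.* **55** (1997), 113–130.

[10] J. M. Gutiérrez and M. A. Hernández, Recurrence relations for the super-Halley method, *Comput. Math. Appl.* **36** (1998), 1–8.

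[11] M. A. Hernández and N. Romero, On a characterization of some Newton-like methods of R-order at least three, *J. Comput. Appl. Math.* **183** (2005), 53–66.

[12] R. I. Jewett, A variation on the Stone–Weierstrass theorem, *Proc. Amer. Math. Soc.* **14** (1963), 690–693.

[13] A. S. Kechris, *Classical descriptive set theory*, Springer-Verlag, New York, 1995.

[14] C. T. McMullen, The Mandelbrot set is universal, in *The Mandelbrot set, theme and variations*, London Math. Soc. Lecture Note Ser. **274**, Cambridge Univ. Press, 2000, 1–17.

[15] M. Prashanth and D. K. Gupta, Convergence of a parametric continuation method, *Kodai Math. J.* **37** (2014), 212–234.

[16] L. A. Rubel, A universal differential equation, *Bull. Amer. Math. Soc. (N.S.)* **4** (1981), 345–349.

[17] *Positivity is undecidable for polynomial maps*, preprint (2026), arXiv:2612.22225.
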